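# Sharp Connectivity Thresholds for Wasserstein Losses in Implicit Generative Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottou, Arjovsky, Lopez-Paz and Oquab proved that the $1$-Wasserstein loss on a displacement convex model family has connected level sets above $m+2D$, where $m$ is the best loss and $D$ is the expected diameter of the target. We show that the optimal threshold is $m+D$, and that the same holds for every $p$-Wasserstein distance. We also find the exact worst-case height of the barrier between two models. In Euclidean spaces the threshold can be lowered further when $p>1$, but not when $p=1$. For $p=2$ we compute it exactly for each target supported by a hyperplane.

## 1 Introduction

An implicit generative model produces samples by applying a parametrized map $G_\theta$ to a fixed source of noise. A common way to train it is to decrease the Wasserstein distance $W_p(Q,P_\theta)$ between the data distribution $Q$ and the model distribution $P_\theta$ [3]. Changing $\theta$ moves the samples, so the relevant notion of convexity for the model family $\mathcal F$ is McCann's displacement convexity [11]. The loss itself is not displacement convex [2, Example 9.1.5], and a descent algorithm can be trapped. We ask how bad such a trap can be.

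Bottou, Arjovsky, Lopez-Paz and Oquab [6, Theorem 6.9] gave a general answer. Assume that the distance $d$ of the sample space is geodesically convex and that $\mathcal F$ is displacement convex. Then $\{P\in\mathcal F:W_1(Q,P)\le M\}$ is connected whenever
$$M>m+2D,\qquad m=\inf_{P\in\mathcal F}W_1(Q,P),\qquad D=2\inf_c\mathbb E_{U\sim Q}\,d(U,c).$$

We know of no later improvement under these assumptions. Stronger conclusions are available in special settings. The problem is convex on the real line when $p>1$ [10], and for $W_2$ when $\mathcal F$ is convex along generalized geodesics based at $Q$ [2, §9.2]. Mérigot, Santambrogio and Sarrazin [12] obtain descent guarantees for unconstrained, well separated point clouds. On the negative side, Adve and Mészáros [1] exhibit a displacement convex family with two isolated minimizers.

Our bounds use a quantity $\Delta\le D$, the largest cost of a transport plan from $Q$ to itself.

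- For every $p\ge1$, the level sets are path connected above $m+\Delta$. As a function of $m>0$ and $D$, the threshold $m+D$ cannot be lowered. For $p=1$ this is already true on the real line.
- Two models with losses $a\ge b$ are joined by a path that climbs at most $\min\{b,\Delta/2\}$ above $a$. We give the exact worst-case climb.
- In Euclidean spaces and for $p>1$, the gap between the threshold and $m$ tends to zero as $m$ grows. For $p=2$, each target supported by a hyperplane has threshold exactly $\frac12\big(m+\sqrt{m^2+2\Delta^2}\big)$. For $p=1$, each such target that is centrally symmetric has threshold exactly $m+D$.

Section 2 fixes the definitions. Section 3 proves the optimal almost-convexity inequality and its consequences. Section 4 improves the threshold in Euclidean spaces when $p>1$. Section 5 constructs traps for a prescribed target and derives the exact Euclidean thresholds.

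## 2 Displacement convex families

### 2.1 Setup

We keep the assumptions of [6, §6.4]. The sample space $(\mathcal X,d)$ is Polish, $d$ is finite, and any two points are joined by a minimal geodesic. For each $u$, the function $d(u,\cdot)$ is convex along every constant speed minimal geodesic. Euclidean spaces and strictly convex normed planes are examples.

Fix $1\le p<\infty$. All distributions have a finite $p$-th moment, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and
$$W_p(Q,P)=\min_{U\sim Q,\;X\sim P}\|d(U,X)\|_p .$$
We use without comment the existence of optimal couplings and the gluing lemma, which realizes two couplings with a common marginal on one probability space [15, Chapters 1 and 4].

The spread of the target is measured by
$$D=2\inf_{c\in\mathcal X}\|d(U,c)\|_p,\qquad \Delta=\sup_{U\sim Q,\;U'\sim Q}\|d(U,U')\|_p ,$$
where the supremum runs over all couplings. The triangle inequality gives $\Delta\le D$. For $p=1$ this is the familiar comparison between maximum matchings and minimum stars [8].

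### 2.2 Geodesics and level sets

**Definition 2.1** ([6, Definition 5.7]). A curve $(P_t)_{t\in[0,1]}$ is a *displacement geodesic* if, for all $s\le t$, there are random variables $X_0,X_s,X_t,X_1$ with laws $P_0,P_s,P_t,P_1$ such that $(X_0,X_1)$ is an optimal coupling and, almost surely,
$$d(X_0,X_s)=s\ell,\quad d(X_s,X_t)=(t-s)\ell,\quad d(X_t,X_1)=(1-t)\ell,\qquad \ell=d(X_0,X_1).$$

Such a curve satisfies $W_p(P_s,P_t)=|t-s|\,W_p(P_0,P_1)$ [6, Proposition 5.8]. The loss along the curve, always denoted by
$$f(t)=W_p(Q,P_t),$$
is therefore Lipschitz with constant $f(0)+f(1)$.

A family $\mathcal F$ is *displacement convex* if any two of its members are joined by at least one displacement geodesic contained in $\mathcal F$. We write
$$m=\inf_{P\in\mathcal F}W_p(Q,P),\qquad \mathcal L(M)=\{P\in\mathcal F:W_p(Q,P)\le M\}.$$

In a normed space, an optimal coupling $(X,Z)$ defines the displacement geodesic $P_t=\operatorname{law}((1-t)X+tZ)$, which we call a *segment*. Its subarcs are segments, so it is a compact displacement convex family. It is also an implicit model whose generator is affine in one scalar parameter. All our counterexamples are segments.

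**Lemma 2.2.** *Suppose that a segment and a number $m$ satisfy $f(t_0)>f(0)$, $f>m$ on $[0,t_0]$, and $f(1)\le m$. Then some subsegment has best loss exactly $m$ and a disconnected level set $\mathcal L(f(0))$.*

*Proof.* Stop the segment at the first time $t_1>t_0$ where $f(t_1)=m$. The map $t\mapsto P_t$ is a homeomorphism onto its image. The level set contains $P_0$ and $P_{t_1}$ but not $P_{t_0}$. ∎

## 3 Optimal almost-convexity

### 3.1 The inequality

**Proposition 3.1.** *Consider a displacement geodesic with $f(0)=a$ and $f(1)=b$. Let $A=\min\{\Delta,2a\}$ and $B=\min\{\Delta,2b\}$. Then, for all $t\in[0,1]$,*
$$f(t)\le(1-t)a+tb+\min\{tA,\,(1-t)B\}.\tag{1}$$

For $p=1$, the error term in [6, Proposition 6.8] is $2t(1-t)D$. We use the coupling and the two pointwise estimates of that proof. They are averaged there, whereas we keep the better one. This halves the slope at the endpoints, which is what determines the threshold.

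*Proof.* Take $(X,Y,Z)=(X_0,X_t,X_1)$ from Definition 2.1. Glue variables $U,U'\sim Q$ such that $(U,X)$ and $(U',Z)$ are optimal. Concatenating two geodesics shows that $Y$ lies at time $t$ on a minimal geodesic from $X$ to $Z$. Hence
$$d(U,Y)\le(1-t)\,d(U,X)+t\,d(U,Z)\le(1-t)\,d(U,X)+t\,d(U',Z)+t\,d(U,U').$$
With $c_t=(1-t)a+tb$, Minkowski's inequality gives
$$f(t)\le c_t+t\,\|d(U,U')\|_p\le c_t+t\Delta.\tag{2}$$
The Lipschitz bound gives $f(t)\le a+t(a+b)=c_t+2ta$. Thus $f(t)\le c_t+tA$. Reversing the geodesic gives $f(t)\le c_t+(1-t)B$. ∎

### 3.2 Level sets and barriers

**Theorem 3.2.** *Let $\mathcal F$ be displacement convex and let $1\le p<\infty$.*

*i) The level set $\mathcal L(M)$ is path connected if $M>m+\Delta$, and in particular if $M>m+D$. Equality is allowed when the infimum $m$ is attained.*

*ii) If $P\in\mathcal F$ has loss $a>m+\Delta$ and $0<\varepsilon\le a+m$, then*
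$$\inf\{W_p(Q,P'):P'\in\mathcal F,\ W_p(P,P')\le\varepsilon\}\le a-\varepsilon\,\frac{a-m-\Delta}{a+m}.$$

*iii) Any two models with losses $a\ge b>0$ are joined by a path in $\mathcal L(a+\beta)$, where*
$$\beta=\frac{B}{A+B}\,(A+b-a)_+\le\min\{b,\Delta/2\}.$$

Part (ii) excludes all local minima above the threshold, including flat ones, which connectivity alone would allow. Part (iii) remains informative below the threshold: when the family fits the data well, every trap is shallow.

*Proof.* (i) Choose $P_1\in\mathcal F$ with loss $b\le M-\Delta$. Join any $P_0\in\mathcal L(M)$ to $P_1$ by a displacement geodesic in $\mathcal F$. By (2), $f(t)\le(1-t)M+t(b+\Delta)\le M$.

(ii) Join $P$ to a model with loss $b$ and take $t=\varepsilon/(a+b)$. Then $W_p(P,P_t)\le\varepsilon$ and $f(t)\le a-t(a-b-\Delta)$. Let $b$ tend to $m$.

(iii) The right-hand side of (1) equals $a$ at $0$ and $b$ at $1$. It is affine on each side of $t_*=B/(A+B)$, where it equals $a+t_*(A+b-a)$. Its maximum is therefore $a+\beta$.

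Since $t_*\le\frac12$ and $A+b-a\le\Delta$, we have $\beta\le\Delta/2$. The inequality $\beta\le b$ reduces to $B(A-a)\le bA$, which follows from $B\le2b$ and $A-a\le A/2$. ∎

*Remark 3.3.* The discussion after [6, Proposition 6.8] leaves open how to exploit a bound $\|d(U,U')\|_p\le L\,W_p(P_0,P_1)$ on the glued coupling. Suppose that it holds throughout $\mathcal F$ with $L<1$. For $P_0\in\mathcal L(M)$, inequality (2) gives $f(t)\le(1-t)M+t\,(b+L(M+b))$. Hence $\mathcal L(M)$ is path connected for $M>\frac{1+L}{1-L}\,m$.

*Remark 3.4.* These statements concern distributions. If $\theta\mapsto P_\theta$ is continuous and open onto $\mathcal F$, then local minima in $\theta$ are local minima in $\mathcal F$. If its fibers are also connected, then connected level sets have connected preimages.

### 3.3 Optimality

We first show that the threshold $m+D$ is optimal for $W_1$ on the real line.

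**Example 3.5.** Let $p=1$ and $Q=\frac12(\delta_{-1}+\delta_1)$, so that $D=\Delta=2$. Fix $m>0$ and $m+1<M<m+2$. Choose $y_1$ with $\max\{0,M-2\}<y_1<m$. For small $\alpha,\varepsilon>0$, set $y_0=M-1+\varepsilon/2$, $y_t=(1-t)y_0+ty_1$, and
$$P_t=\tfrac12\,\delta_{1-\varepsilon}+\left(\tfrac12-\alpha\right)\delta_{1-2t}+\alpha\,\delta_{1+y_t/\alpha}.$$
No mass moves to the right, so the cost of this motion equals the difference of the means. The motion is therefore optimal, and $(P_t)$ is a segment.

For $t\le\varepsilon/2$, the monotone coupling with $Q$ sends the first atom to $-1$ and the others to $1$. Thus
$$f(t)=M+(2-M+y_1-2\alpha-\varepsilon/2)\,t,$$
and the slope is positive for small $\alpha,\varepsilon$. Moreover, $f(1)\le y_1+2\alpha+\varepsilon/2<m$. Lemma 2.2 gives a family with best loss $m$ whose level set $\mathcal L(M)$ is disconnected. The model $P_0$ is a strict local minimum with loss $M$. Rescaling gives the same conclusion for every $D>0$.

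The next result shows that the whole bound (1) is optimal, for all $p$ and all $t$ at once. It uses symmetric two-point distributions, as do [6, Example 6.5] and [1], in the strictly convex planes with norms
$$|v|_q=\Big(\tfrac12|v_1|^q+\tfrac12|v_2|^q\Big)^{1/q},\qquad 1<q<\infty .$$

**Proposition 3.6.** *Let $a\ge b>0$ and $D_0>0$. Put $A=\min\{D_0,2a\}$ and $B=\min\{D_0,2b\}$. For all large $q$, the plane $(\mathbb R^2,|\cdot|_q)$ carries a target with $D\le D_0$ and a segment such that $f(0)=a$, $f(1)=\min f=b$, and*
$$f(t)\ge2^{-1/q}\big[(1-t)a+tb+\min\{tA,(1-t)B\}\big]\qquad\text{for all }t\in[0,1].$$

Hence the barrier height $\beta$ is optimal. Now take $b=m$ and $a=M$ with $m\le M<m+D_0$. Then $A+b-a>0$, so $\max f>M$ for large $q$. Every level in $[m,m+D_0)$ can therefore be disconnected.

*Proof.* Let $S_y=\frac12(\delta_y+\delta_{-y})$, so that $W_p(S_y,S_z)=\min\{|y-z|_q,|y+z|_q\}$. Define
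$$u=\tfrac12(-A,B),\qquad x=u+(a,a),\qquad z=-u+(b,b),\qquad Q=S_u .$$
Then $D\le2|u|_q\le D_0$. We have $x+z=(a+b,a+b)$, and both coordinates of $x-z=(a-b-A,\,a-b+B)$ have absolute value at most $a+b$. It is therefore optimal to send $\pm x$ to $\pm z$. The curve $P_t=S_{y_t}$ with $y_t=(1-t)x+tz$ is thus a segment.

Writing $c_t=(1-t)a+tb$, we find
$$y_t-u=(c_t+tA,\;c_t-tB),\qquad y_t+u=(c_t-(1-t)A,\;c_t+(1-t)B).$$
The stated lower bound follows from $|v|_q\ge2^{-1/q}\max_i|v_i|$.

The norm also dominates the average of the two coordinates. Both averages are at least $b$ because $0\le A-B\le2(a-b)$. Hence $f\ge b$.

At $t=0$, the first vector has norm $a$. The second has norm at least $2^{-1/q}(a+B)$, which exceeds $a$ for large $q$. Thus $f(0)=a$, and likewise $f(1)=b$. ∎

## 4 Euclidean sample spaces

The proof of (2) ignores one piece of information: the coupling $(X,U')$ cannot be cheaper than the optimal coupling $(X,U)$. This becomes useful when the cost is smooth. In this section $\mathcal X$ is a Euclidean or separable Hilbert space and $p>1$. We write $J(v)=|v|^{p-2}v$ with $J(0)=0$, and
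$$k=\min\{p,2\},\qquad C_p=\begin{cases}2^{2-p}&\text{if }p\le2,\\ p-1&\text{if }p\ge2.\end{cases}$$

**Theorem 4.1.** *Let $\mathcal F$ be displacement convex, and let $M>m$ satisfy*
$$M^{k-1}(M-m)>\frac{C_p}{k}\,\Delta^k.\tag{3}$$
*Then $\mathcal L(M)$ is path connected, and no local minimum has loss $M$ or more.*

For $p\ge2$, condition (3) reads $M>\frac12\big(m+\sqrt{m^2+2(p-1)\Delta^2}\big)$. For every $p>1$, it holds as soon as $M-m>C_p\Delta^k/(k\,m^{k-1})$.

The proof uses the uniform smoothness of $L^p$. The following inequalities are known [4, 13], and we include their short proof.

**Lemma 4.2.** *For random vectors $v\ne0$ and $w$ in $L^p$, let $\Lambda_v(w)=\|v\|_p^{k-p}\,\mathbb E\langle J(v),w\rangle$. Then*
$$\|v+w\|_p^k\le\|v\|_p^k+k\,\Lambda_v(w)+C_p\|w\|_p^k .$$

*Proof.* Let $p\le2$. We claim that $|J(x)-J(y)|\le2^{2-p}|x-y|^{p-1}$. Fix $|x|$ and $|y|$ and square both sides. As functions of the cosine of the angle between $x$ and $y$, the left side is affine and the right side is concave. It thus suffices to check collinear vectors. There the claim follows from the subadditivity and concavity of $r\mapsto r^{p-1}$. Integrating gives
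$$|v+w|^p-|v|^p-p\langle J(v),w\rangle=p\int_0^1\langle J(v+\theta w)-J(v),w\rangle\,d\theta\le2^{2-p}|w|^p,$$
and we take expectations.

Let $p\ge2$ and $g(\theta)=\mathbb E|v+\theta w|^p$. If $g$ vanishes somewhere, then $w$ is a multiple of $v$ and the result is immediate. Otherwise Hölder's inequality gives $g''\le p(p-1)\,g^{1-2/p}\|w\|_p^2$. Therefore $(g^{2/p})''\le2(p-1)\|w\|_p^2$, and Taylor's formula concludes. ∎

*Proof of Theorem 4.1.* Choose $P_1\in\mathcal F$ whose loss $b<M$ satisfies (3) in place of $m$. Consider a displacement geodesic in $\mathcal F$ ending at $P_1$, and a time $s<1$ with $a:=f(s)\ge M$. We show that $f(t)<f(s)$ for all $t>s$ close enough to $s$.

Put $\tau=(t-s)/(1-s)$. Definition 2.1 provides $X\sim P_s$ and $Z\sim P_1$ such that
$$X+\tau(Z-X)\sim P_t,\qquad \|Z-X\|_p=W_p(P_s,P_1)\le a+b .$$
Glue $U,U'\sim Q$ such that $(U,X)$ and $(U',Z)$ are optimal. Let $v=X-U$, so that $\|v\|_p=a$.

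Since $\|X-U'\|_p\ge a$, Lemma 4.2 with $w=U-U'$ gives
$$\Lambda_v(U'-U)\le\frac{C_p}{k}\,\Delta^k .$$
We also have $\Lambda_v(v)=a^k$ and, by Hölder's inequality, $\Lambda_v(Z-U')\le a^{k-1}b$. Now write $Z-X=(Z-U')+(U'-U)-v$ and apply the lemma with $w=\tau(Z-X)$:
$$f(t)^k\le a^k-\tau\big[k\,a^{k-1}(a-b)-C_p\Delta^k\big]+C_p\tau^k(a+b)^k.\tag{4}$$
The bracket is positive because $a\ge M$. Since $k>1$, the claimed decrease follows.

Taking $s=0$ excludes local minima with loss at least $M$. If $f(0)\le M$ and $f(t)>M$, then the last time $s<t$ with $f(s)=M$ contradicts the decrease. Every member of $\mathcal L(M)$ is thus joined to $P_1$ inside $\mathcal L(M)$. ∎

*Remark 4.3.* For $p=2$, the theorem holds in every Polish CAT(0) space. If $Y$ lies at time $\tau$ between $X$ and $Z$, the CAT(0) inequality and Reshetnyak's quadruple comparison [14, §2] state that
$$d(U,Y)^2\le(1-\tau)\,d(U,X)^2+\tau\,d(U,Z)^2-\tau(1-\tau)\,d(X,Z)^2,$$
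$$d(U,Z)^2+d(X,U')^2\le d(X,Z)^2+d(U,U')^2+2\,d(U,X)\,d(Z,U').$$
Taking expectations and using $\mathbb E\,d(X,U')^2\ge a^2$ gives (4).

## 5 The threshold of a prescribed target

The examples of Section 3 use special targets, and Example 3.5 exploits the nonuniqueness of optimal plans. We now fix the target in advance. For a distribution $Q$ on Euclidean $\mathbb R^d$ and $m>0$, let $T_p(Q,m)$ be the supremum of the levels $M$ at which some displacement convex family with best loss $m$ has a disconnected level set. We set $T_p(Q,m)=m$ if there is no such level.

Throughout this section, $d\ge2$ and $Q$ is supported by a hyperplane $H$. This covers, for instance, every empirical distribution with at most $d$ points. We keep the notation $J$, now also for $p=1$.

### 5.1 Constructing a trap

**Proposition 5.1.** *Let $x\in H$, with $Q(\{x\})=0$ if $p=1$. Let $(U,U')$ be a coupling of $Q$ with itself, and set*
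$$N=J(x-U),\qquad\Phi=\mathbb E\langle N,U'-U\rangle .$$
*Assume that $\mathbb E|N|^2<\infty$, which is automatic for $p\le2$. If*
$$a>\max\{m,\|x-U\|_p\}\quad\text{and}\quad a^{p-1}(a-m)<\Phi,$$
*then $T_p(Q,m)\ge a$.*

The trapped model consists of a tiny cluster near $x$ and a remote atom of small mass. The coordinates of the cluster along $H$ decide how it is matched with $Q$. The coordinate orthogonal to $H$ decides how it is matched with a better model. These two matchings can therefore be prescribed separately. The remote atom raises the loss to $a$. Small perturbations of discrete couplings in dimension at least two are also used, for a different purpose, in [7]; see also [5, Proposition 5.48].

*Proof.* Translate so that $x=0$, and let $e$ be a unit normal to $H$.

**Step 1: the destination.** Choose $0<\kappa<m/a$ with $(1-\kappa)a^p<\Phi$. Define $R>0$ by $R^p=a^p-\mathbb E|U|^p$. Since $\langle N,U\rangle=-|U|^p$, the variable $Z=U'-\kappa U$ satisfies
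$$\mathbb E|Z-U'|^p+(\kappa R)^p=(\kappa a)^p,\qquad \mathbb E\langle N,Z\rangle-(1-\kappa)R^p=\Phi-(1-\kappa)a^p .$$
Approximating in $L^p$, we replace $Z$ by a variable with finitely many values, all in $H\setminus\{0\}$, such that
$$\mathbb E|Z-U'|^p+(\kappa R)^p<m^p,\tag{5}$$
$$\mathbb E\langle N,Z\rangle>(1-\kappa)R^p.\tag{6}$$

**Step 2: the shape of the cluster.** For a square integrable random vector $Y$, define
$$G_Q(Y)=\inf_{\tilde U\sim Q,\ \tilde Y\sim\operatorname{law}(Y)}\mathbb E\langle J(-\tilde U),\tilde Y\rangle .$$
This functional is positively homogeneous. By gluing, it is $\|N\|_2$-Lipschitz on $L^2$ and depends only on the projection of $Y$ onto $H$.

Clearly $G_Q(-N)\le-\mathbb E|N|^2$. The inequality $\langle n,y\rangle\ge-\frac12(|n|^2+|y|^2)$ gives
$$G_Q(-N+sZ)\ge-\mathbb E|N|^2+s\,\mathbb E\langle N,Z\rangle-\tfrac12s^2\,\mathbb E|Z|^2 .$$
By (6), we can fix a small $s>0$, and then a finitely valued $H$-valued approximation $\xi$ of $-N$ in $L^2$, such that
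$$\gamma:=G_Q(\xi+sZ)-G_Q(\xi)-s(1-\kappa)R^p>0.\tag{7}$$

**Step 3: the segment.** List the values of $(\xi,Z)$ as $(\xi_i,\zeta_i)$ for $1\le i\le n$, and let $I$ be the random index. Put $z_i=\zeta_i+\varepsilon_ie$. Since $\zeta_i\ne0$, we can choose arbitrarily small $\varepsilon_i>0$ such that the numbers
$$h_i=\langle e,J(z_i)\rangle=\varepsilon_i\,(|\zeta_i|^2+\varepsilon_i^2)^{(p-2)/2}$$
are distinct. We take them small enough that (5) holds for $\hat Z=z_I$.

Let $v_i=\lambda\xi_i+h_ie$ and $V=v_I$. Fix $\lambda>0$ so small that, for every permutation $\sigma\ne\mathrm{id}$ of $\{1,\dots,n\}$,
$$\sum_i\langle v_i,J(z_i)-J(z_{\sigma(i)})\rangle=\tfrac12\sum_i(h_i-h_{\sigma(i)})^2+O(\lambda)>0.\tag{8}$$

Only two parameters $\alpha,\eta>0$ remain, and $o(1)$ refers to $(\alpha,\eta)\to0$. Set $\rho=R\alpha^{-1/p}$, $x_0=\rho e$, $z_0=\kappa\rho e$, and $x_i=\eta v_i$ for $i\ge1$. Define
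$$P_t=(1-\alpha)\operatorname{law}\big((1-t)\eta V+t\hat Z\big)+\alpha\,\delta_{(1-t)x_0+tz_0}.$$

We claim that, for small $\alpha,\eta$ and every permutation $\sigma\neq\mathrm{id}$ of $\{0,\dots,n\}$,
$$\sum_{i=0}^n|x_i-z_i|^p<\sum_{i=0}^n|x_i-z_{\sigma(i)}|^p.\tag{9}$$
If $\sigma(0)\ne0$, the left side is $(1-\kappa)^p\rho^p+O(1)$, while the right side is at least $(1-o(1))\rho^p$. If $\sigma(0)=0$, the claim follows from (8) and the expansion
$$|\eta v_i-z_j|^p=|z_j|^p-p\eta\langle v_i,J(z_j)\rangle+o(\eta).$$

The atoms $x_i$ and $z_i$ carry the same mass. The off-diagonal part of any plan from $P_0$ to $P_1$ is therefore a circulation on the indices, hence a nonnegative combination of cycles. By (9), the plan $x_i\mapsto z_i$ is the unique optimal one. Thus $(P_t)$ is a segment.

**Step 4: the endpoints.** Let $\omega(\alpha)$ be the supremum of $(\int|u|^pd\nu)^{1/p}$ over measures $0\le\nu\le Q$ of mass $\alpha$. It tends to zero with $\alpha$.

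Any coupling of $Q$ with $P_t$ splits the target as $Q=(1-\alpha)Q'+\alpha Q''$, where $Q''$ is the part sent to the remote atom. By Minkowski's inequality, every such splitting satisfies
$$\Big|\Big(\alpha\int|\rho e-u|^p\,dQ''\Big)^{1/p}-R\Big|\le\omega(\alpha).\tag{10}$$
At $t=0$, the cost of the remaining part is $\mathbb E|U|^p+o(1)$, uniformly over the couplings. Therefore $f(0)\to a$.

At $t=1$, send $U'$ to $\hat Z$, except on an independent event of probability $\alpha$ where it is sent to $z_0$. The cost tends to $\mathbb E|\hat Z-U'|^p+(\kappa R)^p$. By (5), $f(1)<m$ for small $\alpha$.

**Step 5: the barrier.** Let $t_0=\eta\lambda s$. At this time the cluster has the law of $\eta V'$, where $V'=(1-t_0)V+\lambda s\hat Z$. Take the splitting $(Q',Q'')$ of an optimal coupling of $Q$ with $P_{t_0}$. Using the same splitting as a competitor at time $0$ gives
$$\begin{aligned}f(t_0)^p-f(0)^p\ \ge\ &(1-\alpha)\big[W_p(Q',\operatorname{law}(\eta V'))^p-W_p(Q',\operatorname{law}(\eta V))^p\big]\\&+\alpha\int\big(|(1-t_0(1-\kappa))\rho e-u|^p-|\rho e-u|^p\big)\,dQ''.\end{aligned}\tag{11}$$

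By convexity, Hölder's inequality and (10), the second line is at least
$$-p\,t_0(1-\kappa)\,\alpha\rho\int|\rho e-u|^{p-1}dQ''\ \ge\ -p\eta\lambda s(1-\kappa)\,(R^p+o(1)).$$

For the first line, let $K$ be a constant bounding $|V|$ and $|V'|$, and consider
$$\sup_{|y|\le K}\ \frac1\eta\,\Big|\,|\eta y-u|^p-|u|^p-p\eta\langle J(-u),y\rangle\Big| .$$
This tends to zero for $Q$-almost every $u$; when $p=1$ we use $Q(\{0\})=0$ here. It is bounded by $2pK(|u|+K)^{p-1}$, so it also tends to zero in $L^1(Q)$. Since $Q'\le2Q$ for $\alpha\le\frac12$, we obtain
$$W_p(Q',\operatorname{law}(\eta Y))^p=\int|u|^p\,dQ'+p\eta\,\big(G_{Q'}(Y)+o(1)\big),$$
uniformly in $Q'$ and in $|Y|\le K$.

A sample of $Q'$ becomes a sample of $Q$ if we replace it, with probability $\alpha$, by a sample of $Q''$. Gluing and the Cauchy–Schwarz inequality then give
$$|G_{Q'}(Y)-G_Q(Y)|\le K\Big(\frac{\alpha}{1-\alpha}\,\mathbb E|N|+\sqrt\alpha\,\|N\|_2\Big)=o(1).$$
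Finally, $G_Q(V)=\lambda G_Q(\xi)$ and $G_Q(V')=\lambda G_Q(\xi+sZ)+o(1)$. Substituting in (11) and using (7), we get
$$f(t_0)^p-f(0)^p\ge p\eta\lambda\,(\gamma-o(1))>0 .$$

Since $t_0\to0$, $f(0)\to a>m$, and the Lipschitz constant of $f$ stays bounded, we also have $f>m$ on $[0,t_0]$. Lemma 2.2 gives $T_p(Q,m)\ge f(0)$. Passing to the limit proves the proposition. ∎

### 5.2 Exact thresholds

**Theorem 5.2.** *Let $Q$ be supported by a hyperplane of $\mathbb R^d$ with $d\ge2$. Let $m>0$ and write $T=T_p(Q,m)$.*

*i) If $p=1$, then $m+D/2\le T\le m+\Delta$. If $Q$ is centrally symmetric, then $T=m+D$.*

*ii) If $p=2$, then*
$$T=\frac{m+\sqrt{m^2+2\Delta^2}}{2}.$$

*iii) If $1<p<2$, then*
$$(D/2)^p\le T^{p-1}(T-m)\le\frac4p\,(D/2)^p .$$
*The lower bound can be doubled if $Q$ is centrally symmetric.*

*iv) If $p>2$ and $Q$ is uniform on two points, then $m(T-m)\to\frac{p-1}{2}\Delta^2$ as $m\to\infty$. The constant in (3) is therefore optimal for every $p\ge2$.*

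Parts (i) and (ii) separate the two most common Wasserstein losses. For $W_1$, the worst trap stays at least $D/2$ above the optimum, whatever the value of $m$. For $W_2$, this gap behaves like $\Delta^2/(2m)$ when $m$ is large.

*Proof.* All upper bounds follow from Theorems 3.2 and 4.1 and from $\Delta\le D$. For the lower bounds we may assume that $r:=D/2$ is positive. Let $c$ minimize $\|c-U\|_p$. Then $c\in H$, because projecting onto $H$ decreases the distances to the support. If $Q$ is centrally symmetric, convexity allows us to take its center for $c$.

Suppose that $1<p\le2$, and take $x=c$ in Proposition 5.1. Whenever $\Phi\ge r^p$, the root $a>m$ of $a^{p-1}(a-m)=\Phi$ exceeds $r$. The proposition then applies to all slightly smaller values and yields $T^{p-1}(T-m)\ge\Phi$. The optimality of $c$ gives $\mathbb EN=0$. We use three couplings:

- An independent $U'$ gives $\Phi=\mathbb E\langle N,c-U\rangle=r^p$.
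- For symmetric $Q$, the choice $U'=2c-U$ gives $\Phi=2r^p$.
- For $p=2$, every coupling gives $\Phi=\frac12\mathbb E|U-U'|^2$, whose supremum is $\Delta^2/2$.

This proves (ii) and (iii).

For $p=1$ we must avoid a possible atom at $c$. The optimality of $c$ says that $\bar n=\mathbb E\,J(c-U)$ satisfies $|\bar n|\le Q(\{c\})$. Choose a unit vector $w$ parallel to $H$ with $\bar n=-|\bar n|\,w$. Let $x=c+\varepsilon w$ tend to $c$, with $\varepsilon>0$, through points that are not atoms. Then $\|x-U\|_1\to r$, and $N$ converges boundedly to
$$N_0=J(c-U)+w\,\mathbf 1_{\{U=c\}} .$$

Enlarging the probability space if necessary, let $\Gamma$ be the union of $\{U\ne c\}$ and a part of $\{U=c\}$ of probability $|\bar n|$. Then $\mathbb E[N_0\mathbf 1_\Gamma]=0$. Set $U'=U$ outside $\Gamma$. On $\Gamma$, draw $U'$ independently from the law of $U$ given $\Gamma$. Then $U'\sim Q$ and
$$\Phi\to\mathbb E\big[\mathbf 1_\Gamma\langle N_0,c-U\rangle\big]=r .$$
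For symmetric $Q$, the choice $U'=2c-U$ gives $\Phi\to2r$ instead. Proposition 5.1 proves (i).

For (iv), normalize so that $Q=\frac12(\delta_{-u}+\delta_u)$ with $|u|=1$, and hence $\Delta=2$. For $m>2$, take $x=(m-1)u$ and $U'=-U$. Then $\|x-U\|_p\le m$, and Proposition 5.1 gives
$$T^{p-1}(T-m)\ge m^{p-1}-(m-2)^{p-1}=\big(2(p-1)+o(1)\big)\,m^{p-2}.$$
Theorem 4.1 gives $T(T-m)\le2(p-1)$. Hence $T/m\to1$ and $m(T-m)\to2(p-1)$. ∎

*Remark 5.3.* If $Q\in\mathcal F$, then (1) with $b=0$ shows that every level set is connected. Theorem 5.2 shows that this is unstable: for $1\le p\le2$ and any $m>0$, traps occur above $D/2$, which is the loss of the best Dirac mass. By Theorem 3.2(iii), however, the depth of these traps tends to zero with $m$.

## 6 Conclusion

Under the assumptions of [6], the connectivity threshold is $m+D$ rather than $m+2D$, and both this threshold and the accompanying barrier height are optimal for every $p$. Euclidean geometry does not improve the worst case for $W_1$. It does for $p>1$, and for $W_2$ the threshold has a closed form for every target supported by a hyperplane. Better guarantees for such targets must use more about the model family than displacement convexity and its best loss.

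We have not determined the exact Euclidean threshold for $p\notin\{1,2\}$, nor the threshold of an individual full-dimensional target.
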